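\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{\mathcal{H}^s}
\allowdisplaybreaks

\title[Optimal rescaling of quantum neural networks]{Optimal rescaling of quantum neural networks\\ for periodic functions via Littlewood's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

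\begin{document}

\begin{abstract}
When the output of a quantum neural network (QNN) is an amplitude, it is multiplied by a rescaling constant $c$ before it is compared with the target, and the sampling cost grows like $c^2$. The multi-qubit QNN of Neufeld, Schmocker and Tran approximates periodic functions of $d\ge2$ variables and smoothness $s$ to accuracy $\e$ with $c$ of order $\e^{-d/s}$. We determine the smallest possible order of $c$ for amplitude outputs, in the worst case over the H\"older ball and for fixed $d$ and $s$. It is governed by the \emph{overlap} of the circuit, the largest number of variables that are simultaneously between their first and last upload. Among QNNs of overlap at most $r$, with any number of qubits and gates, the optimal order is $\e^{1-(d-r)/(2s)}$ for $s<(d-r)/2$, and $1$ for $s>(d-r)/2$. At $s=(d-r)/2$ it is $\sqrt{\log(1/\e)}$ if $s$ is an integer, and $\log(1/\e)$ otherwise. The network of Neufeld, Schmocker and Tran has overlap one. For networks of their form, with freely chosen depths, we attain the optimal $c$ using $\frac{d-1}{s}\log_2(1/\e)+\mathcal O(1)$ ancilla qubits and $\mathcal O(\e^{-d/s})$ parameters, and we prove that both counts are optimal for this form.
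\end{abstract}

\maketitle

\section{Introduction}

Quantum neural networks (QNNs) are circuits in which trainable gates alternate with gates that upload the input. One qubit already yields a universal approximator \cite{perez21,yu22}, and approximation rates are known for functions with integrable Fourier transform \cite{gonon}, for H\"older functions \cite{yu24}, and for Sobolev functions in $L^2$ \cite{tang}. For periodic functions of $d$ variables with $s$ continuous derivatives, Neufeld, Schmocker and Tran \cite{nst} implement Jackson's polynomial by a linear combination of unitaries (LCU) \cite{childs}, whose terms are tensor products of single-qubit QNNs. They reach the uniform error $\e$ with $\mathcal O(\e^{-(d+1)/s})$ parameters. According to \cite[Section~10.30.2]{senge}, the optimal number of parameters for general fixed-encoding QNNs of polynomial size is $\e^{-d/s}$, up to a logarithmic factor.

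A further cost does not appear in these counts. The function that approximates the target is $c\bra0U(\x)\ket0$, and estimating it to accuracy $\e$ by the Hadamard test takes about $c^2\e^{-2}$ runs. In \cite[Theorem~3.4]{nst}, the total \emph{rescaling constant} $c$ has order $\e^{-d/s}$. Non-uniform weights reduce it to the $\ell^1$-norm of the Fourier coefficients, which gives $\mathcal O(\e^{1-d/(2s)})$ for $s<d/2$. Jing, Wang, Yu and Zhang \cite{jing} refine this norm by treating one variable through quantum signal processing, although its worst-case order for bounded polynomials stays the same (see Remark~\ref{RemJing}). In contrast, Wang et al.\ \cite{wang} implement every multivariate polynomial at twice its supremum norm, with circuits that return to all variables repeatedly.

In this paper, we show that the price is set by the order in which the variables are uploaded. Call a variable \emph{open} from its first upload until its last one. If at most $r$ variables are ever open together, then a bounded rescaling constant suffices for the whole H\"older ball exactly when $s>(d-r)/2$. We find the optimal order of $c$ for all $r$ and $s$, including the threshold. The network of \cite{nst} has $r=1$. With other angles it attains the optimal order, which no network with $r=1$ can improve, however many qubits and however much entanglement it uses. For example, Lipschitz functions of two, three and four variables require $c$ of order $1$, $\sqrt{\log(1/\e)}$ and $\e^{-1/2}$, respectively.

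Several ingredients are classical. For LCU networks the rescaling constant is essentially the norm of Varopoulos' tensor algebra \cite{varopoulos}, and for $d=2$ the threshold $1/2$ is that of Bernstein's theorem on absolutely convergent Fourier series. On a single finite grid, the exponent $(d-1)/2$ goes back to Littlewood's mixed-norm inequality \cite{littlewood} and to Bohnenblust and Hille \cite{bh}. We use that inequality in a form derived from Kashin's theorem \cite{kashin}. Our hard functions are modeled on the chains of unitary matrices in \cite{bh}, which also underlie the Forrelation problem \cite{aaronson}. Our contributions are the dependence on $r$ for arbitrary circuits, the simultaneous optimality of three resources for LCU networks, and the integer threshold. There, summing over scales loses a factor $\sqrt{\log(1/\e)}$, and we remove the loss by letting one product of univariate functions serve many scales.

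\subsection{Notation}

We fix $d\ge2$ and $s>0$, and write $[n]:=\{1,\dots,n\}$. The letter $C$ denotes positive constants that depend only on $d$ and $s$ and may change from line to line. The norm $\|\cdot\|_2$ and the inner product of periodic functions refer to the uniform probability measure on $[0,2\pi)^d$, while $\|\cdot\|$ is the Euclidean or Hilbert space norm. A trigonometric polynomial has degree at most $N$ if this holds in each variable.

Write $s=s_0+s_1$ with $s_0\in\N_0$ and $s_1\in(0,1]$. The \emph{H\"older ball} $\Hs_d$ consists of the functions $f:\R^d\to\R$ that are $2\pi$-periodic in each variable, whose partial derivatives of order at most $s_0$ are bounded by $1$, and whose partial derivatives of order $s_0$ are $s_1$-H\"older with constant $1$. For $\nu\in\N_0$ we put
\begin{equation}\label{EqGamma}
\Gamma_\nu(\e):=\begin{cases}
1,& s>\nu/2,\\
\sqrt{\log(1/\e)},& s=\nu/2\in\N,\\
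\log(1/\e),& s=\nu/2\notin\N,\\
\e^{1-\nu/(2s)},& s<\nu/2.
\end{cases}
\end{equation}

\subsection{Outline}

Section~\ref{SecQNN} describes the networks and Section~\ref{SecMain} states the two main theorems. They are proved in Sections~\ref{SecProof1} and~\ref{SecProof2}.

\section{Construction of quantum neural networks}\label{SecQNN}

As in \cite{nst}, the \emph{output} of a circuit $U(\x)$ is the amplitude $g(\x):=\bra0U(\x)\ket0$, where $\ket0$ is the all-zero state.

\subsection{Single-qubit QNN}

Let $R_Y(\theta):=e^{-\ii\theta Y/2}$ and $R_Z(\theta):=e^{-\ii\theta Z/2}$, with Pauli matrices $Y$ and $Z$. The single-qubit QNN of depth $D$ is
\begin{equation}\label{EqSingle}
R_Z(\varphi)R_Y(\theta_0)R_Z(\phi_0)\prod_{l=1}^DR_Z(x)R_Y(\theta_l)R_Z(\phi_l).
\end{equation}
It has $2D+3$ parameters. Its output lies in the span of the $D+1$ functions $e^{\ii lx/2}$, $l=-D,-D+2,\dots,D$.

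\begin{proposition}[{\cite{yu22}; see \cite[Proposition~5.4]{nst}}]\label{PropQSP}
Every univariate trigonometric polynomial of degree at most $N$ that is bounded by $1$ is the output of a single-qubit QNN of depth $2N$.
\end{proposition}

\subsection{Multi-qubit QNN}

An \emph{LCU network} with $q$ ancilla qubits is a circuit
\begin{equation}\label{EqLCU}
U(\x)=(H^{\otimes q}\otimes I)\Bigg(\sum_{i=0}^{2^q-1}\ket i\bra i\otimes\bigotimes_{j=1}^dU_{i,j}(x_j)\Bigg)(H^{\otimes q}\otimes I),
\end{equation}
where $H$ is the Hadamard gate and $U_{i,j}$ is a single-qubit QNN of some depth $D_{i,j}$. It has $\Theta:=\sum_{i,j}(2D_{i,j}+3)$ parameters, and its output is
\[
g(\x)=2^{-q}\sum_{i=0}^{2^q-1}\prod_{j=1}^d\bra0U_{i,j}(x_j)\ket0.
\]
In \cite{nst}, the branches $i$ are labeled by the vectors $\mathbf n\in\mathbb Z^d$ with $|n_j|\le L_j$, the depths are $2|n_j|$, and the remaining branches contribute zero. We leave the depths free.

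\subsection{Upload order and overlap}

An \emph{upload order} is a word $\mathbf w=(w_1,\dots,w_T)$ over $[d]$ that contains every letter. A QNN \emph{has order} $\mathbf w$ if it can be written as
\begin{equation}\label{EqBlocks}
U(\x)=U_T(x_{w_T})\cdots U_1(x_{w_1}),
\end{equation}
where each \emph{block} $U_t(x)$ is a finite product of constant unitaries and possibly controlled gates $R_Z(x)$. The blocks may act on all qubits, and the number of qubits is arbitrary.

The variable $j$ is \emph{open} at position $t$ if $w_a=w_b=j$ for some $a\le t\le b$. The \emph{overlap} of $\mathbf w$ is the largest number of variables that are open at one position. A QNN has overlap at most $r$ if it has some order of overlap at most $r$.

Every circuit that uploads the input through the gates $R_Z(x_j)$ has overlap at most $d$. The middle factor of \eqref{EqLCU} is a product of $d$ commuting blocks, so an LCU network has order $(1,\dots,d)$ and overlap one. The same is true for $V(U_1(x_1)\otimes\dots\otimes U_d(x_d))W$, with registers of any size and arbitrary entangling unitaries $V$ and $W$.

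\section{Main results}\label{SecMain}

Theorem~\ref{ThmLCU} concerns the networks \eqref{EqLCU}, and Theorem~\ref{ThmOverlap} concerns all networks \eqref{EqBlocks}. In both, $0<\e\le\e_0$, where $\e_0>0$ depends only on $d$ and $s$.

\subsection{Approximation rates for LCU networks}

\begin{theorem}\label{ThmLCU}
The following statements hold.
\begin{enumerate}
\item For every $f\in\Hs_d$ there are an LCU network with output $g$ and a constant $c>0$ such that $\|f-cg\|_\infty\le\e$ and
\[
c\le C\,\Gamma_{d-1}(\e),\qquad 2^q\le C\e^{-(d-1)/s},\qquad\Theta\le C\e^{-d/s}.
\]
The numbers $c$ and $q$ and the depths do not depend on $f$.
\item There is $f\in\Hs_d$, depending on $\e$, such that every LCU network with $\|f-cg\|_\infty\le\e$ for some $c>0$ satisfies $2^q\ge C^{-1}\e^{-(d-1)/s}$ and $\Theta\ge C^{-1}\e^{-d/s}$.
\end{enumerate}
\end{theorem}

The bound on $c$ is optimal as well, by the case $r=1$ of Theorem~\ref{ThmOverlap} below.

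\begin{remark}[\textbf{Complexity analysis}]
For integer $s$, the orders compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& rescaling constant & branches $2^q$ & parameters\\
\midrule
\cite[Theorem~3.4]{nst} & $\e^{-d/s}$ & $\e^{-d/s}$ & $\e^{-(d+1)/s}$\\
optimal for \eqref{EqLCU} & $\Gamma_{d-1}(\e)$ & $\e^{-(d-1)/s}$ & $\e^{-d/s}$\\
\bottomrule
\end{tabular}
\end{center}
For $s\ne(d-1)/2$, the number $c^2\e^{-2}$ of runs drops from order $\e^{-2-2d/s}$ to order $\e^{-\max\{2,(d-1)/s\}}$. The optimal $c$ is also attained with the depths prescribed in \cite{nst}; see Remark~\ref{RemSame}.
\end{remark}

\subsection{Optimal rescaling for arbitrary overlap}

\begin{theorem}\label{ThmOverlap}
Let $r\in[d]$ and $\nu:=d-r$.
\begin{enumerate}
\item There is $f\in\Hs_d$ such that, for every QNN of overlap at most $r$ with output $g$ and every $c>0$,
\[
\|f-cg\|_2\le\e\quad\Longrightarrow\quad c\ge C^{-1}\Gamma_\nu(\e).
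\]
This remains true if the blocks are arbitrary measurable unitary-valued functions of one variable. If $s\notin\N$, then $f$ does not depend on $\e$.
\item Let $\mathbf w$ be any order of overlap $r$, except that for $s=\nu/2\in\N$ we take $\mathbf w=(\nu+2,\dots,d,1,\dots,d)$. For every $f\in\Hs_d$ there are a QNN of order $\mathbf w$ on at most $C\log(1/\e)$ qubits and a constant $0<c\le C\,\Gamma_\nu(\e)$ such that its output satisfies $\|f-cg\|_\infty\le\e$.
\end{enumerate}
\end{theorem}

For $r=1$, the initial segment $\nu+2,\dots,d$ of the exceptional order is empty.

\begin{remark}[\textbf{Comparison with previous works}]
The case $r=d$ gives bounded rescaling for all $s>0$. This is in essence known from \cite{wang}, whose circuits, like ours, load function values on a Fourier grid. For a given polynomial and a fixed query sequence, semidefinite characterizations of the attainable normalization appear in \cite{jing,wang}. Theorem~\ref{ThmOverlap} instead evaluates the worst case over a smoothness class, with no bound on the number of queries.
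\end{remark}

\begin{remark}[\textbf{Scope of the lower bound}]
Part (i) covers trainable frequencies and any preprocessing of single coordinates. It concerns amplitude outputs. An expectation value $\bra0U^\dagger OU\ket0$ contains the order of $U$ followed by its reverse, which has overlap $d$. Amplitude amplification raises the overlap in the same way. Part (i) gives no obstruction to these procedures.
\end{remark}

\section{Proof of Theorem~\ref{ThmLCU}}\label{SecProof1}

We split the target into Jackson polynomials of dyadic degrees and write each of them as a short sum of products. This suffices unless $s=(d-1)/2\in\N$, which needs a separate argument.

A \emph{product expansion} of a function $p$ is an identity
\[
p(\x)=\sum_{i=1}^R\pi_i\prod_{j=1}^dP_{i,j}(x_j)
\]
with $\pi_i\ge0$ and real continuous functions $P_{i,j}$ bounded by $1$. Its \emph{length} is $R$ and its \emph{weight} is $\sum_i\pi_i$. It has \emph{degree} at most $N$ if all $P_{i,j}$ are trigonometric polynomials of degree at most $N$. When expansions are added, their lengths and weights add.

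\subsection{Trigonometric polynomials and Littlewood's inequality}

Jackson's inequality \cite[Chapter~6]{lorentz} provides, for $f\in\Hs_d$ and $k\in\N_0$, a real trigonometric polynomial $p_k$ of degree at most $2^k$ with $\|f-p_k\|_\infty\le C2^{-ks}$. Put $p_{-1}:=0$. We choose $K\ge4$, independently of $f$, such that
\begin{equation}\label{EqJackson}
\|f-p_K\|_\infty\le\e,\qquad 2^K\le C\e^{-1/s},\qquad\text{and note that}\quad\|p_k-p_{k-1}\|_\infty\le C2^{-ks}.
\end{equation}

We use a sampling formula of de la Vall\'ee Poussin type. For $N\in\N$ let $n:=4N+1$, and for $\lambda\in[n]$ let $z_\lambda:=2\pi\lambda/n$ and
\[
\alpha_\lambda(x):=\frac1n\sum_{|l|\le2N}e^{\ii l(x-z_\lambda)},\qquad
\beta_\lambda(x):=\frac1{\sqrt{n(2N+1)}}\sum_{|l|\le N}e^{\ii l(x-z_\lambda)}.
\]
Set $\Lambda_\lambda:=\sqrt{n/(2N+1)}\,\alpha_\lambda\beta_\lambda$ and $\mathcal I_Nh:=\sum_\lambda h(z_\lambda)\Lambda_\lambda$.

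\begin{lemma}\label{LemSampling}
For every $x$, the vectors $\alpha(x)$ and $\beta(x)$ are real unit vectors, and $\sum_\lambda|\Lambda_\lambda(x)|\le\sqrt2$. Each $\Lambda_\lambda$ has degree at most $3N$, and $\mathcal I_N$ fixes the trigonometric polynomials of degree at most $N$.
\end{lemma}
\begin{proof}
For polynomials of degree at most $4N$, the average over the points $z_\lambda$ equals the mean over the circle. This gives the two norms, and the Cauchy--Schwarz inequality gives the bound $\sqrt2$. Moreover, $n\Lambda_\lambda(x)=V(x-z_\lambda)$, where $V$ has degree $3N$ and $\widehat V(l)=1$ for $|l|\le N$. Hence $\mathcal I_Nh=V*h=h$ if $h$ has degree at most $N$.
\end{proof}

In particular, applying $\mathcal I_{2^k}$ in any set of variables changes a function $f\in\Hs_d$ by at most $C2^{-ks}$, since this operation is bounded and fixes $p_k$.

The next lemma is the dual form of Littlewood's inequality, with few sign vectors as in Kashin's theorem. We include the standard proof.

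\begin{lemma}\label{LemKashin}
Let $n\in\N$, $\nu\in\N_0$ and $R:=(100n)^\nu$. There are vectors $\xi_{i,j}\in\{-1,1\}^n$, $i\in[R]$, $j\in[\nu]$, such that every real array $v=(v_\lambda)_{\lambda\in[n]^\nu}$ can be written as
\[
v_\lambda=\frac{2^\nu\|v\|}R\sum_{i=1}^Ra_i\prod_{j=1}^\nu\xi_{i,j}(\lambda_j),\qquad a_i\in[-1,1].
\]
\end{lemma}
\begin{proof}
The case $\nu=0$ is trivial. Let $m:=100n$ and let $\xi_1,\dots,\xi_m$ be independent uniform sign vectors. By symmetrization and the contraction principle \cite{lt},
\[
\E\sup_{\|v\|\le1}\Big(\E|\langle\xi_1,v\rangle|-\frac1m\sum_{i=1}^m|\langle\xi_i,v\rangle|\Big)\le\frac2m\,\E\Big\|\sum_{i=1}^m\xi_i\Big\|\le\frac15.
\]
Khintchine's inequality gives $\E|\langle\xi_1,v\rangle|\ge\|v\|/\sqrt2$. Thus some realization satisfies $\frac1m\sum_i|\langle\xi_i,v\rangle|\ge\|v\|/2$ for all $v\in\R^n$.

Let $\Xi_1,\dots,\Xi_R$ be the $\nu$-fold tensor products of these vectors. We claim that $\frac1R\sum_i|\langle\Xi_i,v\rangle|\ge2^{-\nu}\|v\|$. By induction and then by the triangle inequality, the left-hand side is at least
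\[
\frac{2^{1-\nu}}m\sum_{i=1}^m\big\|(\langle\xi_i,v_{\cdot,\mu}\rangle)_\mu\big\|\ge2^{1-\nu}\Big\|\Big(\frac1m\sum_{i=1}^m|\langle\xi_i,v_{\cdot,\mu}\rangle|\Big)_\mu\Big\|\ge2^{-\nu}\|v\|,
\]
where $\mu\in[n]^{\nu-1}$. The claim bounds the support function of the convex set $\{\frac1R\sum_ia_i\Xi_i:|a_i|\le1\}$ from below, so this set contains the ball of radius $2^{-\nu}$.
\end{proof}

\begin{proposition}\label{PropPoly}
Let $p$ be a real trigonometric polynomial on $\R^d$ of degree at most $N$, and let $0\le\nu\le d-1$. Put $n:=4N+1$, $R:=(100n)^\nu$ and $A:=2^{\nu+d/2}n^{\nu/2}\|p\|_\infty$. Then
\begin{equation}\label{EqPoly}
p(\x)=\frac AR\sum_{i=1}^R\prod_{j=1}^\nu P_{i,j}(x_j)\sum_\mu\widetilde P_{i,\mu}(x_{\nu+1})\prod_{j=\nu+2}^d\alpha_{\mu_j}(x_j)\beta_{\mu_j}(x_j),
\end{equation}
where $\mu=(\mu_{\nu+2},\dots,\mu_d)$ has entries in $[n]$, and $P_{i,j}$, $\widetilde P_{i,\mu}$ are real trigonometric polynomials of degree at most $3N$ bounded by $1$. In particular, $p$ has a product expansion of degree at most $3N$, length at most $CN^{d-1}$ and weight at most $CN^{(d-1)/2}\|p\|_\infty$.
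\end{proposition}
\begin{proof}
By Lemma~\ref{LemSampling}, $p(\x)=\sum_{\lambda\in[n]^d}p(z_{\lambda_1},\dots,z_{\lambda_d})\prod_j\Lambda_{\lambda_j}(x_j)$. For fixed $\lambda_{\nu+1},\dots,\lambda_d$, the samples form an array of norm at most $n^{\nu/2}\|p\|_\infty$. Apply Lemma~\ref{LemKashin} to each of these arrays, with the same sign vectors, and sum over $\lambda_1,\dots,\lambda_{\nu+1}$. Each of these sums is a polynomial bounded by $\sqrt2$. Each remaining $\Lambda_{\mu_j}$ equals $\alpha_{\mu_j}\beta_{\mu_j}$ times a constant at most $\sqrt2$. This proves \eqref{EqPoly}. The last assertion is the case $\nu=d-1$.
\end{proof}

\begin{remark}\label{RemJing}
The normalization in \cite{jing} is $\sum_{\mathbf l}\|p_{\mathbf l}\|_\infty$, where $p_{\mathbf l}(x_d)$ are the Fourier coefficients of $p$ in the first $d-1$ variables. It can have order $N^{d/2}$ for bounded $p$ of degree $\mathcal O(N)$. Indeed, since $\Lambda_\lambda(z_\lambda)=1$, one may multiply $\sum_\lambda e^{\ii\lambda x_1}\Lambda_\lambda(x_d)$ by normalized Rudin--Shapiro polynomials in $x_2,\dots,x_{d-1}$. Proposition~\ref{PropPoly}, applied to real and imaginary parts, gains a factor $\sqrt N$.
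\end{remark}

\subsection{Product expansions at the integer threshold}

In this subsection $s=(d-1)/2\in\N$. Each of the differences $p_k-p_{k-1}$ now costs a bounded weight, and the goal is to pay $\sqrt K$ instead of $K$ for their sum.

We first arrange that a factor rarely differs from zero where the corresponding slice of the array is small. For an array $v=(v_\lambda)_{\lambda\in[n]^d}$, its \emph{slice norms} are $m_j(l):=(\sum_{\lambda:\lambda_j=l}v_\lambda^2)^{1/2}$.

\begin{lemma}\label{LemSparse}
Suppose that $\max_lm_j(l)\le1$ for at least one $j$. Then there are random vectors $\zeta_1,\dots,\zeta_d\in[-1,1]^n$, taking finitely many values, such that, with $\gamma_d:=2^{1-d}/d$,
\[
\E\prod_{j=1}^d\zeta_j(\lambda_j)=\gamma_dv_\lambda\qquad\text{and}\qquad\E\,\zeta_j(l)^2\le m_j(l)\qquad\text{for all }\lambda,j,l.
\]
\end{lemma}
\begin{proof}
Write $v=\sum_hv^{(h)}$, where $v^{(h)}$ keeps the entries for which $h$ is the first index minimizing $j\mapsto m_j(\lambda_j)$. At a nonzero entry of $v^{(h)}$ we have $0<m_h(\lambda_h)\le1$.

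Fix $h$ and apply Lemma~\ref{LemKashin}, with $\nu=d-1$, to each slice of $v^{(h)}$ in direction $h$. With a uniformly random index $i$, let $\eta_j$, $j\ne h$, be the sign vectors and let $\eta_h$ collect the coefficients. This gives random vectors $\eta_j\in[-1,1]^n$ with
\[
m_h(\lambda_h)\,\E\prod_j\eta_j(\lambda_j)=2^{1-d}v^{(h)}_\lambda,
\]
where we take $\eta_h(l)=0$ if $m_h(l)=0$. Let $\tau$ be independent and uniform on $[0,1]$, and put $\zeta_j(l):=\eta_j(l)\one_{\{\tau<m_j(l)\}}$. Then $\E\zeta_j(l)^2\le m_j(l)$. If $v_\lambda^{(h)}\ne0$, all $d$ indicators equal one with probability $m_h(\lambda_h)$. Otherwise $\E\prod_j\eta_j(\lambda_j)=0$. In both cases $\E\prod_j\zeta_j(\lambda_j)=2^{1-d}v_\lambda^{(h)}$. Finally, choose $h$ uniformly at random.
\end{proof}

Let $\psi^0$ and $\psi^1$ be a compactly supported Daubechies scaling function and wavelet of class $C^{s+1}$. For a dyadic interval $I=2^{-k}[l,l+1)$ of level $k\ge0$, put $\psi^e_I(x):=\psi^e(2^kx-l)$. Let $x_I$ be the center of $I$, and let $I^*\supset I$ be its closed concentric dilate by a fixed factor, large enough to contain both supports. For a dyadic cube $Q=I_1\times\dots\times I_d$ of level $k(Q)$ and $\mathbf e\in\{0,1\}^d$, put $Q^*:=I_1^*\times\dots\times I_d^*$ and $\psi_Q^{\mathbf e}(\x):=\prod_j\psi^{e_j}_{I_j}(x_j)$.

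For a finite family $\mathcal Q$ of such cubes with real coefficients $b_Q$, define
\[
m_j(I)^2:=\sum_{Q\in\mathcal Q:\,I_j=I}b_Q^2,\qquad S_j:=\sum_Im_j(I)^2\one_{I^*},\qquad G^2:=\sum_{Q\in\mathcal Q}4^{sk(Q)}b_Q^2\one_{Q^*}.
\]
Since $2s=d-1$, a cross-section of $Q^*$ has measure at least $4^{-sk(Q)}$. Therefore
\begin{equation}\label{EqSlice}
S_j(x_j)\le\int_{\R^{d-1}}G(\x)^2\prod_{i\ne j}dx_i.
\end{equation}

\begin{lemma}\label{LemPack}
Suppose that all cubes in $\mathcal Q$ have level less than $K$. Suppose also that $S_h\le a_1^2$ for one index $h$ and $S_j\le a_2^2$ for all $j\ne h$, where $0<a_2\le a_1$. Then $\sum_{Q\in\mathcal Q}b_Q\psi_Q^{\mathbf e}$ has a product expansion of weight at most $C\sqrt{Ka_1a_2}$. Its $j$-th factors are supported in the union of the intervals $I_j^*$, $Q\in\mathcal Q$.
\end{lemma}
\begin{proof}
Put $B:=\sqrt Ka_2$, $\theta_h:=\sqrt{a_2/a_1}$ and $\theta_j:=1$ for $j\ne h$. We construct random univariate functions $u_{j,k}$ for $k=0,\dots,K$, starting from $u_{j,0}:=0$. The threshold $M$ will depend only on $d$.

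At step $k$, call an interval $I$ of level $k$ \emph{$j$-active} if $|u_{j,k}(x_I)|\le M$. For a cube $Q$ of level $k$, let $\pi_Q$ be the probability that $I_j$ is $j$-active for every $j$. We show below that $\pi_Q\ge1/2$. Given this, the array $b_Q/(2B\pi_Q)$, indexed by the cubes of level $k$ and set to zero outside $\mathcal Q$, has slice norms at most $m_j(I)/B$. For $j\ne h$ these are at most $1$.

Take $\zeta_1,\dots,\zeta_d$ from Lemma~\ref{LemSparse} for this array, and take signs $\sigma_1,\dots,\sigma_d$ that are uniform subject to $\prod_j\sigma_j=1$. These two choices are independ of each other and of the earlier steps. Define
\[
u_{j,k+1}:=u_{j,k}+\sigma_j\theta_j\sum_{I\ j\text{-active}}\zeta_j(I)\psi_I^{e_j}.
\]

The increments are martingale differences, and a point lies in at most $C$ intervals $I^*$ of each level. Hence, by the Cauchy--Schwarz inequality,
\[
\E\,u_{j,k}(x)^2\le\frac{C\theta_j^2}B\sum_{I:\,x\in I^*}m_j(I)\le\frac{C\theta_j^2\sqrt{KS_j(x)}}B\le C.
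\]
This estimate involves only the steps before $k$, and its constant does not depend on $M$. For $M$ large enough, Chebyshev's inequality gives $\pi_Q\ge1/2$ at step $k$, which closes the induction.

Next, every realization of $u_{j,K}$ is bounded by $M+C$. Indeed, each increment is bounded by $C$, and $u_{j,k}$ has Lipschitz constant at most $C2^k$. Given $x$, let $k$ be the last step at which $x\in I^*$ for some $j$-active interval $I$. Then
\[
|u_{j,K}(x)|=|u_{j,k+1}(x)|\le|u_{j,k}(x_I)|+C\le M+C.
\]

Finally, the product of a nonempty proper subset of the signs $\sigma_j$ has mean zero. Expanding the product and using independence, we get
\[
\E\prod_ju_{j,k+1}(x_j)-\E\prod_ju_{j,k}(x_j)=\theta_h\sum_{Q\in\mathcal Q:\,k(Q)=k}\pi_Q\,\frac{\gamma_db_Q}{2B\pi_Q}\,\psi_Q^{\mathbf e}(\x).
\]
Summing over $k$ yields $\sum_Qb_Q\psi^{\mathbf e}_Q(\x)=\frac{2B}{\gamma_d\theta_h}\E\prod_ju_{j,K}(x_j)$. The expectation is a finite convex combination, and $B/\theta_h=\sqrt{Ka_1a_2}$. The assertion on supports holds because $\zeta_j(I)=0$ whenever $m_j(I)=0$.
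\end{proof}

\begin{proposition}\label{PropEndpoint}
Let $s=(d-1)/2\in\N$. For every $f\in\Hs_d$ and $K\in\N$ there is a function $f^*$ with $\|f-f^*\|_\infty\le C2^{-Ks}$ that has a product expansion with $2\pi$-periodic factors and weight at most $C\sqrt K$.
\end{proposition}
\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ whose translates by $2\pi\mathbb Z$ sum to one, and put $F(\x):=f(\x)\prod_j\chi(x_j)$. Then $F$ has a bounded norm in $W^{s,\infty}$ and in $W^{s,16}$. By the wavelet description of these spaces \cite[Chapter~6]{meyer}, $F=\sum_{\mathbf e,Q}b_Q^{\mathbf e}\psi_Q^{\mathbf e}$ uniformly, where $\mathbf e=0$ occurs only at level zero, and
\begin{equation}\label{EqWavelet}
|b^{\mathbf e}_Q|\le C2^{-sk(Q)},\qquad\Big\|\Big(\sum_Q4^{sk(Q)}|b^{\mathbf e}_Q|^2\one_{3Q^*}\Big)^{1/2}\Big\|_{L^{16}(\R^d)}\le C.
\end{equation}
The second estimate is usually stated with $\one_Q$. The version with the concentric triple $3Q^*$ follows from the Fefferman--Stein inequality, which says that the maximal operator is bounded on $L^{16}(\ell^2)$ \cite{fs}.

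All $Q^*$ with nonzero coefficient lie in a fixed cube. Let $f^*$ be the periodization of the part of the series with $k(Q)<K$. Then $\|f-f^*\|_\infty\le C2^{-Ks}$. Periodization preserves products, and it increases the norm of a factor supported in a fixed interval by at most a constant. So it suffices to fix $\mathbf e$ and to expand the sum over the family $\mathcal Q$ of cubes with $k(Q)<K$ and $b_Q:=b_Q^{\mathbf e}\ne0$.

Write $G^{\le k}$ and $S_j^{\le k}$ for the functions defined by the levels at most $k$. Let $\mathcal Q_\ell$ consist of those $Q\in\mathcal Q$ for which $\ell$ is the least element of $\N_0$ with $\sup_{Q^*}G^{\le k(Q)}\le2^\ell$. Let $G_\ell$ be the function $G$ of this subfamily. Considering a smallest cube in $\mathcal Q_\ell$ with $\x\in Q^*$, we see that $G_\ell(\x)\le2^\ell$.

If $Q^*$ meets $\widetilde Q^*$ and $k(\widetilde Q)\le k(Q)$, then $Q^*\subset3\widetilde Q^*$. Thus, for $\ell\ge1$ and $Q\in\mathcal Q_\ell$, the square function in \eqref{EqWavelet} exceeds $2^{\ell-1}$ on all of $Q^*$. It follows that, for every $\ell\ge0$,
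\[
|\{G_\ell\ne0\}|\le C2^{-16\ell},\qquad\int G_\ell^2\le C2^{-14\ell}.
\]

Now fix $\ell$, and let $m_j$ and $S_j$ refer to $\mathcal Q_\ell$. Call an interval $I$ of level $k$ \emph{$j$-heavy} if $\sup_{I^*}S_j^{\le k}>2^{-6\ell}$. By the same inclusion, $\sum_Jm_j(J)^2\one_{3J^*}>2^{-6\ell}$ on $I^*$. By \eqref{EqSlice}, the union of the intervals $I^*$ over all $j$-heavy $I$ therefore has measure at most
\[
3\cdot2^{6\ell}\int S_j\le C2^{-8\ell}.
\]

Split $\mathcal Q_\ell$ into $d+1$ subfamilies. The first consists of the cubes for which no side $I_j$ is $j$-heavy. Its functions $S_j$ are all at most $2^{-6\ell}$, as one sees by considering a smallest side with $x\in I^*$. For $h\in[d]$, take the cubes for which $h$ is the first index such that $I_h$ is $h$-heavy. Applied to this subfamily, \eqref{EqSlice} gives
\[
S_h\le C4^\ell,\qquad S_j\le C4^\ell2^{-8\ell}=C2^{-6\ell}\quad\text{for }j\ne h.
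\]
Hence Lemma~\ref{LemPack} applies to each subfamily with $a_1=C2^\ell$ and $a_2=C2^{-3\ell}$. The total weight is at most $C\sqrt K\sum_{\ell\ge0}2^{-\ell}$.
\end{proof}

\subsection{Error bound by quantum neural network}

\begin{lemma}\label{LemCompile}
Suppose that $p$ has a product expansion of length at most $R$, weight at most $A$ and degree at most $N$. Let $q:=\lceil\log_2(2R)\rceil$ and $c:=2^qA/R\le4A$. Then $p/c$ is the output of an LCU network with $q$ ancilla qubits and all depths equal to $2N$.
\end{lemma}
\begin{proof}
Divide the $i$-th term into $\lceil\pi_iR/A\rceil$ equal parts. There are at most $2R$ parts, and each is $A/R$ times a product of polynomials bounded by $1$. Assign one branch to each part and the zero polynomial to the other branches, and apply Proposition~\ref{PropQSP}.
\end{proof}

For part (ii) we count sign patterns, as is customary for lower bounds on the sign rank \cite{afr}. Warren's theorem \cite{warren} states that $M$ real polynomials of degree at most $d$ in $v\le M$ variables attain at most $(4edM/v)^v$ sign vectors in $\{-1,1\}^M$.

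\begin{proof}[Proof of Theorem~\ref{ThmLCU}]
(i) Apply Proposition~\ref{PropPoly} to $p_k-p_{k-1}$ for $0\le k\le K$. By \eqref{EqJackson}, we obtain an expansion of $p_K$ of degree at most $C2^K$, length at most $C2^{K(d-1)}$ and weight at most
\[
C\sum_{k=0}^K2^{k((d-1)/2-s)}.
\]
Unless $s=(d-1)/2\in\N$, the weight is at most $C\Gamma_{d-1}(\e)$, and Lemma~\ref{LemCompile} gives the claim.

In the remaining case we shorten the expansion from Proposition~\ref{PropEndpoint} by Maurey's sampling argument. Put $K':=K-\lceil\log_2K\rceil$ and $N:=2^{K'}$. Apply that proposition with $K'$, and then apply $\mathcal I_N$ to every factor. The result is a polynomial $p$ with $\|f-p\|_\infty\le CN^{-s}$ and with an expansion of degree at most $3N$ and weight at most $C\sqrt K$.

Draw $R':=KN^{d-1}\le2^{K(d-1)}$ of its terms independently, with probabilities proportional to their weights. Let $p'$ be the resulting unbiased estimate of $p$. It has an expansion of the same weight and of length $R'$. By Lemma~\ref{LemSampling}, $\|p-p'\|_\infty$ is at most $2^{d/2}$ times its maximum over a grid of $(12N+1)^d$ points. Hoeffding's inequality and a union bound thus give a realization with
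\[
\|p-p'\|_\infty\le C\sqrt K\sqrt{K/R'}=C\sqrt KN^{-s}.
\]
Now write
\[
p_K=p'+(p_{K'}-p')+\sum_{k=K'+1}^K(p_k-p_{k-1}),
\]
and apply Proposition~\ref{PropPoly} to every summand except $p'$. The total weight is at most $C(\sqrt K+\log K)\le C\Gamma_{d-1}(\e)$. The degree is at most $C2^K$ and the length is at most $C2^{K(d-1)}$. Lemma~\ref{LemCompile} again gives the claim. None of these bounds depends on $f$.

(ii) Place smooth bumps with disjoint supports at the $M:=N^d$ points of a uniform grid on the torus. For a sufficiently small $\gamma=\gamma(d,s)>0$, this shows that every vector in $\{\pm\gamma N^{-s}\}^M$ is the restriction of a function in $\Hs_d$. Choose the largest $N$ with $\gamma N^{-s}\ge2\e$. If $cg$ is within $\e$ of such a function, then $\operatorname{Re}g$ has its signs on the grid.

Let $v:=\lfloor\eta M\rfloor$ with $0<\eta<1$. On the grid, the values of $2^q\operatorname{Re}g$ are polynomials of degree at most $d$ in the real and imaginary parts of the grid values of the factors. After padding with zero branches, all networks with $2dN2^q\le v$ are described by one family of $M$ polynomials in $v$ variables.

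For networks with $\Theta\le v$, we use the real and imaginary parts of the coefficients of the factors as variables. There are $\sum_{i,j}(2D_{i,j}+2)\le v$ of them. The polynomials depend only on the list of the numbers $2D_{i,j}+3$, and there are at most $2^v$ lists of positive integers with sum at most $v$.

Together, these two classes attain at most $(2^v+1)(4edM/v)^v$ sign vectors. This is less than $2^M$ if $\eta=\eta(d)$ is small and $\e\le\e_0$. For a function with a missing sign vector, every approximating network has $2dN2^q>v$ and $\Theta>v$.
\end{proof}

\begin{remark}\label{RemSame}
Let $N=C2^K$ bound the degree of the expansion in part (i), and let $A$ bound its weight. For small $\e$, its length is at most $R:=N^d$. The circuit of \cite{nst} with $L_1=\dots=L_d=2N$ has $(2N+2)^d\ge2R$ branches whose depths are all at least $2N$, and it has $2^q\le2(5N)^d$. The proof of Lemma~\ref{LemCompile} therefore applies to this very circuit, with $c\le2\cdot5^dA\le C\Gamma_{d-1}(\e)$.
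\end{remark}

\section{Proof of Theorem~\ref{ThmOverlap}}\label{SecProof2}

For the lower bound, we store the open variables in $r$ auxiliary registers. When a variable closes, a partial isometry passes its register on to a later variable. This bounds the correlation of the output with explicit test functions.

\subsection{Chains of variables and Rudin--Shapiro polynomials}

Assume that $\nu=d-r\ge1$. A \emph{chain system} is a partition of $[d]$ into $r$ nonempty ordered lists. We identify it with the set $E$ of its $\nu$ consecutive pairs. It is \emph{compatible} with an order $\mathbf w$ if, for every $(i,j)\in E$, the last occurrence of $i$ precedes the first occurrence of $j$.

\begin{lemma}\label{LemChains}
Every order of overlap at most $r$ has a compatible chain system.
\end{lemma}
\begin{proof}
This is the greedy coloring of an interval graph. Start with $r$ empty lists and treat the variables in the order of their first occurrences. When $j$ first occurs, at most $r-1$ other variables are open. So some list is empty or ends with a variable that has already closed, and we append $j$ to it. If empty lists remain at the end, split the other lists.
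\end{proof}

There are signs $\rho_0,\rho_1,\dots$ such that $|\sum_{l<N}\rho_le^{\ii lx}|\le\sqrt{2N}$ whenever $N$ is a power of two \cite{rudin}. For $k\in\N$ let $N_k:=4^k$ and
\[
h_k(x):=\sqrt{2/N_k}\sum_{l=0}^{N_k-1}\rho_l\cos\big((N_k+l)x\big),\qquad F_k^E(\x):=\prod_{(i,j)\in E}h_k(x_j-x_i).
\]
Then $\|h_k\|_2=1$ and $\|h_k\|_\infty\le2$. For uniform $\x$, the differences in the product are independent and uniform modulo $2\pi$. Each variable occurs in at most two factors, and some variable occurs in exactly one. Consequently,
\begin{equation}\label{EqF}
\|F^E_k\|_2=1,\qquad\|F_k^E\|_\infty\le2^\nu,\qquad\widehat{F_k^E}(\mathbf l)=0\ \text{ unless }\ N_k\le\max_j|l_j|<N_{k+1}.
\end{equation}

\begin{proposition}\label{PropCorr}
Let $g$ be the output of \eqref{EqBlocks}, with arbitrary measurable unitary-valued blocks, and let $E$ be compatible with $\mathbf w$. Then
\[
\sum_{k\ge1}(2N_k)^{\nu/2}\,|\langle g,F_k^E\rangle|\le1.
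\]
\end{proposition}
\begin{proof}
On $L^2([0,2\pi))$, let $\Pi_k$ be the projection onto the frequencies $N_k\le|l|<2N_k$, and let $H_k$ be periodic convolution with $\sqrt{2N_k}\,h_k$. The nonzero Fourier multipliers of $H_k$ are $\pm1$. Thus $\|H_k\|=1$ and $H_k=\Pi_kH_k\Pi_k$.

Consider the Hilbert space of square-integrable functions of $(y_1,\dots,y_r)\in[0,2\pi)^r$ with values in the state space of the circuit. Let $\Omega$ be the constant function $\ket0$, and let $a(j)\in[r]$ label the list that contains $j$. Multiplication by $U_t(y_{a(w_t)})$ is a unitary operator on this space. Apply these operators for $t=1,\dots,T$. For each $(i,j)\in E$, insert $H_k$, acting on the coordinate $y_{a(i)}$, directly after the last block of $i$. Call the resulting contraction $W_k$.

Write each inserted operator as an integral and name its integration variable $x_i$. In the final inner product with $\Omega$, name each coordinate after the last variable of its list. By compatibility, every block of a variable $j$ is then evaluated at $x_j$, and the pair $(i,j)$ contributes the kernel $\sqrt{2N_k}\,h_k(x_j-x_i)$. Fubini's theorem gives
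\[
|\langle\Omega,W_k\Omega\rangle|=(2N_k)^{\nu/2}|\langle g,F_k^E\rangle|.
\]

Let $\Psi$ be the image of $\Omega$ under the operators before the first insertion. Let $\Phi$ be the image of $\Omega$ under the adjoint of the product of the operators after the last insertion. Both are unit vectors that do not depend on $k$. Since $H_k=\Pi_kH_k\Pi_k$,
\[
|\langle\Omega,W_k\Omega\rangle|\le\|\Pi_k\Psi\|\,\|\Pi_k\Phi\|,
\]
where the projections act on the coordinates of the first and the last insertion, respectively. The $\Pi_k$ are mutually orthogonal, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We want one function that is hard for all orders. Let $J$ be the number of chain systems, and list them periodically as $E_1,E_2,\dots$. Put $F_k:=F_k^{E_k}$. By \eqref{EqF}, the $F_k$ are orthonormal. Bernstein's inequality gives $\|\nabla^mF_k\|_\infty\le CN_k^m$ for $m\le s+1$, where $\nabla^m$ is the tensor of all derivatives of order $m$. At the integer threshold we need the following stopped random series.

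\begin{lemma}\label{LemStopped}
Let $s\in\N$ and let $K$ be a positive multiple of $J$. There is $f\in\Hs_d$ such that every chain system $E$ satisfies
\[
\sum_{k\le K:\,E_k=E}N_k^s\,|\langle f,F_k\rangle|\ge C^{-1}\sqrt K.
\]
\end{lemma}
\begin{proof}
For each $k$, take a smooth partition of unity $(\varphi_{k,y})_y$ on the torus, indexed by the grid of mesh $2\pi/N_k$. We require that $\varphi_{k,y}$ is supported within distance $C/N_k$ of $y$ and that $\|\nabla^m\varphi_{k,y}\|_\infty\le CN_k^m$ for $m\le s+1$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. Put $u_0:=0$ and
\[
u_k:=u_{k-1}+\frac{\sigma_kF_k}{\sqrt KN_k^s}\sum_{y:\,\|\nabla^su_{k-1}(y)\|\le M}\varphi_{k,y},\qquad u^\circ:=\sum_{k=1}^K\frac{\sigma_kF_k}{\sqrt KN_k^s}.
\]

For $m\le s+1$, the derivatives of order $m$ of the $k$-th increment are bounded by $CK^{-1/2}N_k^{m-s}$. Hence the derivatives of $u_K$ of order less than $s$ are bounded by $C$, and $\|\nabla^{s+1}u_{k-1}\|_\infty\le CN_k$. Given $\x$, consider the last step at which $\x$ lies in the support of an included $\varphi_{k,y}$. As in Lemma~\ref{LemPack}, we obtain $\|\nabla^su_K(\x)\|\le M+C$.

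The increments are martingale differences, so $\E\|\nabla^su_k(y)\|^2\le C$. Each point $y$ is therefore omitted with probability at most $CM^{-2}$. The increments of $u^\circ-u_K$ are martingale differences too, and they involve only omitted points. Thus $\E\|\nabla^s(u^\circ-u_K)\|_2^2\le CM^{-2}$, with $C$ independent of $M$.

Fix a realization that satisfies this bound. By Parseval's identity and \eqref{EqF},
\[
\sum_{k\le K}N_k^{2s}|\langle u^\circ-u_K,F_k\rangle|^2\le CM^{-2}.
\]
Since $N_k^s|\langle u^\circ,F_k\rangle|=K^{-1/2}$, we conclude for every $E$ that
\[
\sum_{k\le K:\,E_k=E}N_k^s|\langle u_K,F_k\rangle|\ge\frac{\sqrt K}J-\frac{C\sqrt K}M.
\]
Take $M:=2CJ$ and divide $u_K$ by a constant.
\end{proof}

\subsection{Lower and upper bounds for the rescaling constant}

\begin{proof}[Proof of Theorem~\ref{ThmOverlap}]
(i) If $s>\nu/2$, take $f=1$ and use $|g|\le1$. Otherwise $\nu\ge1$. Suppose that $\|f-cg\|_2\le\e$, and let $E$ be a chain system given by Lemma~\ref{LemChains}. By Proposition~\ref{PropCorr},
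\begin{equation}\label{EqMaster}
c\ge\sum_{k:\,E_k=E}N_k^{\nu/2}\max\{|\langle f,F_k\rangle|-\e,\,0\}.
\end{equation}
For a small constant $\gamma=\gamma(d,s)>0$, let $K$ be the largest multiple of $J$ with $\gamma N_K^{-s}\ge2\e$. Then $N_K$ has order $\e^{-1/s}$.

Suppose first that $s\notin\N$, and take
\[
f:=\gamma\sum_{k\ge1}N_k^{-s}F_k.
\]
This function belongs to $\Hs_d$ for small $\gamma$, because $\sum_kN_k^{-s_1}\min\{1,N_k\delta\}\le C\delta^{s_1}$ for $0<s_1<1$ and $\delta>0$. Now \eqref{EqMaster} gives
\[
c\ge\frac\gamma2\sum_{k\le K:\,E_k=E}N_k^{\nu/2-s}\ge C^{-1}\Gamma_\nu(\e).
\]

If $s\in\N$ and $s<\nu/2$, keep only the terms with $K-J<k\le K$. Their sum lies in $\Hs_d$ for small $\gamma$. One of these indices has $E_k=E$, so $c\ge C^{-1}N_K^{\nu/2-s}\ge C^{-1}\Gamma_\nu(\e)$.

If $s=\nu/2\in\N$, take $f$ from Lemma~\ref{LemStopped}. Since $\e\sum_{k\le K}N_k^s\le C$, we get $c\ge C^{-1}\sqrt K-C$. This proves the claim for $\e\le\e_0$.

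(ii) We begin with two observations. First, let $g_0,g_1,\dots$ be the outputs of finitely many QNNs of order $\mathbf w$, and let $A_k\ge0$ not all vanish. Then $\sum_kA_kg_k/\sum_kA_k$ is the output of a QNN of order $\mathbf w$. To see this, prepare a control register with amplitudes proportional to $\sqrt{A_k}$, let it select the block at every position, and undo the preparation at the end.

Second, the states $\sum_\lambda\alpha_\lambda(x)\ket\lambda$ and $\sum_\lambda\beta_\lambda(x)\ket\lambda$ can each be prepared by one block. Start with the uniform superposition over $|l|\le2N$ or $|l|\le N$, respectively. Produce the phases $e^{\ii lx}$ by controlled rotations of a spare qubit, and apply the discrete Fourier transform of size $n$. The inverse of a block is again a block, since $R_Z(-x)=YR_Z(x)Y$.

Choose a position $t$ at which $r$ variables are open. Relabel the variables so that $1,\dots,\nu$ are not open at $t$ and $w_t=\nu+1$. Each $j\ge\nu+2$ then occurs both before and after $t$. Given a nonzero polynomial $p$ as in Proposition~\ref{PropPoly}, use a register for $i$, one qubit for each $j\le\nu+1$, and a register for each $\mu_j$. Prepare the uniform superposition over $i\in[R]$ at the start and undo this preparation at the end. In between, proceed as follows.
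\begin{enumerate}[label={\upshape(\alph*)}]
\item For $j\le\nu$, at one occurrence of $j$, apply to the $j$-th qubit the single-qubit QNN with output $P_{i,j}$, controlled by $i$.
\item For $j\ge\nu+2$, prepare $\alpha(x_j)$ in the register of $\mu_j$ at the first occurrence of $j$. At its last occurrence, apply the inverse of the preparation of $\beta(x_j)$.
\item At position $t$, apply to the qubit $\nu+1$ the single-qubit QNN with output $\widetilde P_{i,\mu}$, controlled by $i$ and $\mu$.
\end{enumerate}
All other blocks are identities. By \eqref{EqPoly}, the output is $p/A$.

Do this for $p=p_k-p_{k-1}$, $0\le k\le K$, with $K$ from \eqref{EqJackson}, and combine the circuits by the first observation. We obtain $p_K/c$ on at most $CK$ qubits, with
\[
c\le C\sum_{k=0}^K2^{k(\nu/2-s)}.
\]
This is at most $C\Gamma_\nu(\e)$ unless $s=\nu/2\in\N$.

In that case, let $N:=2^K$. For each $\mu$, the function $f(\cdot,z_{\mu_{\nu+2}},\dots,z_{\mu_d})$ lies in $\Hs_{\nu+1}$. By Theorem~\ref{ThmLCU} in dimension $\nu+1$, it is within $\e$ of $c'g_\mu$, where $g_\mu$ is the output of an LCU network. Here $c'\le C\Gamma_\nu(\e)$, and neither $c'$ nor the number of qubits depends on $\mu$. Carry out (b), and between the preparations and the inverse preparations apply these LCU networks, controlled by $\mu$. The circuit has order $(\nu+2,\dots,d,1,\dots,d)$. With $c:=c'(n/(2N+1))^{(r-1)/2}\le Cc'$, its output satisfies
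\[
cg(\x)=\sum_\mu c'g_\mu(x_1,\dots,x_{\nu+1})\prod_{j=\nu+2}^d\Lambda_{\mu_j}(x_j).
\]
By Lemma~\ref{LemSampling} and the remark following it, $\|f-cg\|_\infty\le C\e$. Replacing $\e$ by $\e/C$ completes the proof.
\end{proof}

\end{document}
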